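\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{program}{Program}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\negl}{\mathrm{negl}}

\title{Semidefinite programming for arbitrarily unbalanced multisection in the stochastic block model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Perry and Wein showed that a semidefinite program (SDP) recovers a fixed number of communities of linear size in the planted partition model, down to the information-theoretic threshold and against a monotone adversary. We analyze the same program for any number $r$ of communities, of any sizes, at any density with bounded odds ratio. Let $s$ be the second smallest community size and $D$ the Chernoff divergence between the two smallest communities. We prove exact recovery when $\sqrt D\ge\sqrt{\log s}+C\sqrt r$, a condition that does not involve the number of vertices. This reaches the information-theoretic threshold when $r=o(\log s)$ and the smallest size is $s^{1-o(1)}$. For edge probabilities of order $\log s/s$, we also determine the sharp threshold of the program for every $r$ and every list of sizes.
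\end{abstract}

\section{Introduction}

\subsection{Community detection}

Semidefinite relaxations recover planted communities under conditions that are often statistically optimal, and they tolerate changes to the graph that defeat other methods. Their sharp analyses assume communities of comparable size. In a network, however, a few small groups may sit beside groups that are larger by orders of magnitude. The noise in the adjacency matrix then has much larger spectral norm than the signal of the small groups, and the usual analysis of a convex program says nothing about them.

We show that this is no obstacle for the SDP of Perry and Wein \cite{pw}. The harm that one large community does to the small ones is bounded independently of its size. What limits the program is the number of communities, and we compute this limit exactly.

\subsection{Models}

\subsubsection{Stochastic block model}

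A set $V$ of $n$ vertices is divided into $r\ge2$ communities $S_1,\dots,S_r$, of sizes $1\le s_1\le\dots\le s_r$. Throughout we write
\[ s=s_2 . \]
In the {\bf planted partition model}, pairs of vertices are joined independently, with probability $p$ inside a community and $q$ otherwise, where $0<q<p<1$. {\bf Exact recovery} is the task of finding the partition without error.

\subsubsection{Semirandom models}

In the {\bf semirandom model} of Feige and Kilian \cite{fk}, a {\bf monotone adversary} inspects the sampled graph. It may then insert any edges inside communities and delete any edges between them.

\subsubsection{Regimes}

Our only standing assumption is that the odds ratio is bounded:
\[ \alpha:=\log\frac{p(1-q)}{q(1-p)}\le\alpha_0 . \]
Some results concern the {\bf logarithmic regime}, where $s\to\infty$ and
\[ p=\tilde p\,\frac{\log s}{s},\qquad q=\tilde q\,\frac{\log s}{s}, \]
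with $\tilde p>\tilde q>0$ fixed. Even there, $r$ and the other sizes may depend on $s$ in any way. {\bf With high probability} (w.h.p.) means with probability $1-o(1)$.

\subsection{Contributions and prior work}

The main theorem of \cite{pw} takes $r$ fixed, $s_i\sim\pi_in$, and $p,q$ proportional to $\log n/n$. It shows that two SDPs are exact down to the threshold of Abbe and Sandon \cite{as}. We strengthen it in two steps.
\begin{itemize}
\item Theorem~\ref{thm:main} is a non-asymptotic guarantee for the same programs, for all sizes, all $r$ and all densities. It keeps the sharp constant, and it replaces $\log n$ by $\log s$.
\item Theorem~\ref{thm:sharp} gives the sharp threshold of the unknown-sizes program in the logarithmic regime, with no assumption on $r$ or on the sizes.
\end{itemize}
All the recovery guarantees hold in the semirandom model.

For \emph{equal} sizes, SDPs were known to reach the threshold for fixed $r$ \cite{hwx} and for $r=o(\log n)$ \cite{abkk}, and to miss it when $r$ is a large multiple of $\log n$ \cite{hwx2}. The closest work to Theorem~\ref{thm:sharp} is that of Guo, Fang and Lu \cite{gfl}. They found the sharp threshold for $\Theta(\log n)$ equal communities, for an SDP with row-sum constraints. It consists of a bulk spectral condition and a local correction to the degree margins. Our formula reduces to theirs for equal sizes. For unequal sizes the bulk and local conditions are governed by two different functions. Robust algorithms with optimal error exponents are known for two equal communities \cite{fc} and for communities of comparable sizes \cite{lm}.

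For \emph{very unequal} sizes, the guarantees of \cite{csx,jhdf} for a single convex program require $s_1(p-q)\gtrsim\sqrt{nq(1-q)}$. Smaller communities have been reached by repeatedly finding and removing the largest ones \cite{acx,mpz,zc}, under conditions that lose constant or logarithmic factors. By contrast, take sizes $(s,s,n-2s)$ and constant $p,q$. Theorem~\ref{thm:main} shows that one SDP succeeds w.h.p.\ however slowly $s$ grows with $n$.

\subsection{Overview of techniques}

We parametrize dual certificates by the variables $\gamma_v$ of \cite{pw}, but choose them differently. We also add a second rank-one term to each block of the multiplier $\Gamma$, which makes its effect negligible even when $r$ is large. Exact recovery then reduces to an inequality between a diagonal matrix and the noise $A-\EE A$. We weight each vertex by the size of its community. In this norm, the dimension-free bounds of Lata{\l}a, van Handel and Youssef \cite{lhy} control the noise independently of $n$. This gives Theorem~\ref{thm:main}.

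For Theorem~\ref{thm:sharp} we bound separately the noise from the large communities, from the bulk of the small ones, and from the neighborhoods of atypical vertices. On those neighborhoods the dual diagonal can be raised above its average, which is why two functions appear. The converse uses a recursion on trees, an idea taken from \cite{gfl}. We apply it to an arbitrary dual solution, on the tree of non-backtracking walks.

\subsection{Organization of this paper}

Section~\ref{sec:results} states the programs and the main theorems. Section~\ref{sec:lower} gives the information-theoretic lower bound, and Section~\ref{sec:robust} treats the adversary. Sections~\ref{sec:proof} and~\ref{sec:sharp} prove Theorems~\ref{thm:main} and~\ref{thm:sharp}.

\section{Semidefinite algorithms and results}\label{sec:results}

\subsection{Maximum likelihood estimators}

Let $A$ be the adjacency matrix and $J$ the all-ones matrix. Put
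\[ \omega=\frac1\alpha\log\frac{1-q}{1-p},\qquad a=p-\omega,\qquad b=\omega-q,\qquad B=A-\omega(J-I). \]
Then $\alpha B_{uv}$ is the log-likelihood ratio of $A_{uv}$ under $p$ against $q$. Up to a constant, the log-likelihood of a partition is the sum of $\alpha B_{uv}$ over the pairs that it keeps together.

For a matrix $M$ write $M(v,j)=\sum_{u\in S_j}M_{vu}$. The {\bf margins} of $v\in S_i$ are
\[ m_{vj}=B(v,i)-B(v,j)\quad(j\ne i),\qquad m_v=\min_{j\ne i}m_{vj}. \]
Moving $v$ to $S_j$ lowers the log-likelihood by $\alpha m_{vj}$. Define
\[ \psi(t)=-\log\big(p^{1-t}q^t+(1-p)^{1-t}(1-q)^t\big),\qquad \phi_{ij}(t)=s_i\psi(t)+s_j\psi(1-t), \]
so that
\begin{equation}\label{eq:mgf}
\EE\, e^{-t\alpha m_{vj}}=e^{\psi(t)-\phi_{ij}(t)} .
\end{equation}
The {\bf Chernoff divergence} between the two smallest communities is
\[ D=\max_{0\le t\le1}\phi_{12}(t). \]

\subsection{Semidefinite algorithms}

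Let $\hat X_{uv}$ equal $1$ if $u,v$ share a community and $-1/(r-1)$ otherwise. The two programs of \cite{pw} are the following.

\begin{program}[Unknown sizes]\label{prog:unknown}
\[ \text{maximize }\langle A-\omega J,X\rangle\quad\text{subject to}\quad X\succeq0,\quad X_{vv}=1,\quad X_{uv}\ge-\tfrac1{r-1}\quad\forall u,v. \]
\end{program}

\begin{program}[Known sizes]\label{prog:known}
Maximize $\langle A,X\rangle$ subject to the same constraints and to $\langle J,X\rangle=(r\sum_is_i^2-n^2)/(r-1)$.
\end{program}

\begin{theorem}\label{thm:main}
There are constants $C,c>0$, depending only on $\alpha_0$, such that the following holds for all $r$, all sizes and all $p,q$. If
\begin{equation}\label{eq:cond}
\sqrt D\ \ge\ \sqrt{\log s}+C\sqrt r,
\end{equation}
then, with probability at least $1-Ce^{-c\sqrt D}$, $\hat X$ is the unique optimum of Programs~\ref{prog:unknown} and~\ref{prog:known}.
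\end{theorem}

In the setting of \cite{pw} we have $\log s\sim\log n$ and $D\sim D_+\log n$, where $D_+$ is the Chernoff--Hellinger divergence between the two smallest communities. So Theorem~\ref{thm:main} contains their theorem, whose hypothesis is $D_+>1$.

To state the sharp threshold, let $s_i^-=\min_{j\ne i}s_j$ and
\[ \mu_i=as_i+bs_i^-,\qquad \lambda_i=as_i+\frac{bs_1s_2}{s_i},\qquad
m_*=\min_{\{i,j\}=\{1,2\}}\ \sup_{0<t\le1}\frac{\phi_{ij}(t)-\log s_i}{\alpha t}. \]
Informally, $\mu_i$ is the typical margin in $S_i$, $\lambda_i$ is the largest average that a dual diagonal can have on $S_i$, and $m_*$ is the smallest margin in the graph. Note that $\lambda_1=\mu_1$ and $\lambda_i\le\mu_i\le\lambda_i+bs_1$.

In the logarithmic regime $a>b$ for large $s$, because $\omega$ is asymptotic to the logarithmic mean of $p$ and $q$. Hence $\lambda_i-\mu_1=(s_i-s_1)(a-bs_2/s_i)\ge0$. Also $m_*\le\phi_{12}'(0)/\alpha=\mu_1$ by concavity. For $\kappa<\mu_1$ put
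\[ F_\mu(\kappa)=\sum_{i=1}^r\frac{qs_i}{\mu_i-\kappa},\qquad F_\lambda(\kappa)=\sum_{i=1}^r\frac{qs_i}{\lambda_i-\kappa}, \]
and define
\[ \Theta=\min\Big\{\sup_{\kappa<m_*}\big(\kappa-F_\mu(\kappa)\big),\ \sup_{\kappa<\mu_1}\big(\kappa-F_\lambda(\kappa)\big)\Big\}. \]

\begin{theorem}\label{thm:sharp}
Consider the logarithmic regime, with arbitrary $r$ and arbitrary sizes.
\begin{enumerate}
\item[(a)] If $\liminf\Theta/\log s>0$, then w.h.p.\ $\hat X$ is the unique optimum of Programs~\ref{prog:unknown} and~\ref{prog:known}.
\item[(b)] If $\limsup\Theta/\log s<0$, then w.h.p.\ $\hat X$ is not an optimum of Program~\ref{prog:unknown}.
\end{enumerate}
\end{theorem}

For equal sizes, all $\mu_i$ and $\lambda_i$ equal $\mu=(p-q)s$. Then $\Theta>0$ says that $\mu>2\sqrt{nq}$ and $m_*>\frac12(\mu-\sqrt{\mu^2-4nq})$, as in \cite{gfl}. At the other extreme, suppose that $s_3/s\to\infty$ and $r=O(\log s)$. Then $\Theta=m_*-rq/a+o(\log s)$, so each large community uses up $q/a$ edges of margin, whatever its size. We make no claim on the boundary $\Theta=o(\log s)$.

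\section{Lower bounds}\label{sec:lower}

From now on $c,C$ are positive constants that may change from line to line, and $\asymp$ denotes equality up to such constants. They depend on $\alpha_0$, on $\tilde p,\tilde q$ in the logarithmic regime, and on parameters declared fixed.

\begin{lemma}\label{lem:psi}
Let $\sigma^2=p(1-p)$. Then $q(1-q)\asymp\sigma^2$, $a\asymp b\asymp\alpha\sigma^2$ and $D\asymp\alpha bs$. Moreover $-\psi''\asymp D/s$ on $[0,2]$, $\psi(t)\asymp t(1-t)D/s$ on $[0,1]$, and the maximizers of $\psi$ and $\phi_{12}$ lie in $[c,1-c]$.
\end{lemma}
\begin{proof}
We have $-\psi''(t)=\alpha^2p_t(1-p_t)$, where the odds of $p_t$ are $e^{-t\alpha}$ times those of $p$. So $p_1=q$, and $p_t(1-p_t)\asymp\sigma^2$ on $[0,2]$. Everything now follows from $\psi(0)=\psi(1)=0$, $\psi'(0)=\alpha a$ and $\psi'(1)=-\alpha b$.
\end{proof}

The next lemma is proved in Appendix~\ref{app:rare}, by the decoupling argument of \cite{abh}.

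\begin{lemma}\label{lem:rare}
Fix $\epsilon\in(0,1)$. Let $\{i,j\}=\{1,2\}$, $s_i\to\infty$ and $D=O(\log s_i)$. Suppose $t\in[0,1]$ satisfies $\phi_{ij}(t)-t\phi_{ij}'(t)\le(1-\epsilon)\log s_i$. Then w.h.p.\ at least $s_i^{\epsilon/4}$ vertices $v\in S_i$ have $\alpha m_{vj}\le\phi_{ij}'(t)+O(\sqrt{\log s_i})$.
\end{lemma}

\begin{proposition}\label{prop:lower}
Fix $\epsilon\in(0,1)$, and suppose $s_1\to\infty$ and $D\le(1-\epsilon)\log s_1$. If the partition is uniform among those with the given sizes, then every estimator recovers it with probability $o(1)$.
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:rare} at the maximizers of $\phi_{12}$ and $\phi_{21}$. W.h.p.\ there are $(s_1s_2)^{\epsilon/4}$ pairs $(u,v)\in S_1\times S_2$ with $\alpha(m_{u2}+m_{v1})\le C\sqrt{\log s_2}$. Exchanging $u$ and $v$ preserves the sizes and lowers the log-likelihood by $\alpha(m_{u2}+m_{v1}+2B_{uv})$. So the posterior probability of the true partition tends to $0$ in mean. If $\Pi$ denotes the posterior, this mean is $\EE\sum_x\Pi(x)^2\ge(\EE\max_x\Pi(x))^2$. No estimator succeeds with probability above $\EE\max_x\Pi(x)$.
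\end{proof}

\begin{corollary}\label{cor:opt}
Fix $\epsilon>0$ and let $s\to\infty$.
\begin{enumerate}
\item[(a)] Suppose $r=o(\log s)$ and $s_1=s^{1-o(1)}$. If $D\ge(1+\epsilon)\log s$, both programs succeed w.h.p. If $D\le(1-\epsilon)\log s$, every estimator fails w.h.p.
\item[(b)] In the logarithmic regime, if $r\ge\epsilon\log s$ and $D\le\log s+cr$, then Program~\ref{prog:unknown} fails w.h.p.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (a) combines Theorem~\ref{thm:main} and Proposition~\ref{prop:lower}. In the logarithmic regime $\phi_{21}(t)\le Ct\log s$, so $\phi_{21}(t)>\log s$ forces $t\ge c$. Also, for $\kappa\ge-\log s$, each term of $F_\mu(\kappa)$ with $i\ge2$ is at least a constant. Therefore
\begin{equation}\label{eq:easy}
m_*\le C(D-\log s)_+,\qquad F_\mu(\kappa)\ge cr\quad(-\log s\le\kappa<\mu_1).
\end{equation}
Part (b) now follows from Theorem~\ref{thm:sharp}(b), if its constant $c$ is small enough.
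\end{proof}

Thus, for Program~\ref{prog:unknown}, the condition $r=o(\log s)$ cannot be relaxed for any choice of sizes. When $s_1$ is polynomially smaller than $s_2$, Theorems~\ref{thm:main} and~\ref{thm:sharp} still apply, but we do not claim that their thresholds are information-theoretic.

\section{Semirandom robustness}\label{sec:robust}

The argument of \cite{fk,pw} does not depend on the sizes.

\begin{proposition}
Suppose $\hat X$ is the unique optimum of Program~\ref{prog:unknown} for $A$. Then it is the unique optimum of both programs for every $A'$ that a monotone adversary can produce from $A$, including $A$ itself.
\end{proposition}
\begin{proof}
A feasible $X$ has entries in $[-1/(r-1),1]$, so $\langle A'-A,\hat X-X\rangle\ge0$. This settles Program~\ref{prog:unknown}. The feasible set of Program~\ref{prog:known} is smaller and contains $\hat X$, and on it the two objectives differ by a constant.
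\end{proof}

It remains to study Program~\ref{prog:unknown} on the random graph.

\section{Proof of exact recovery}\label{sec:proof}

\subsection{Notation}

Let $\one_i$ be the indicator vector of $S_i$, and let $W=A-\EE A$. Off the diagonal, $\EE B$ equals $a$ inside communities and $-b$ between them. Define the weights
\[ w_i=b\max(s_i,s)\asymp\lambda_i\asymp\mu_i . \]
For $v\in S_i$ we write $w_v=w_i$, and likewise for other quantities indexed by communities. Put $\|x\|_w^2=\sum_vw_vx_v^2$.

In this section $\delta\in(0,1/10)$ is fixed, and $\negl$ denotes any quantity bounded by $Ce^{-c\sqrt D}$. Let $\zeta$ be a signed sum of at most $2k$ independent entries of $W$. Bernstein's inequality and Lemma~\ref{lem:psi} give
\begin{equation}\label{eq:bern}
\Pr[|\zeta|\ge y]\le2e^{-c\delta\alpha y}\qquad(y\ge\delta bk/3).
\end{equation}
Integrating, we obtain
\begin{equation}\label{eq:tail}
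\EE\big[|\zeta|^d;\ |\zeta|\ge\delta bk/3\big]\le\alpha^{-d}\,\negl\qquad\text{for } k\ge s/\sqrt D,\quad d=0,1,2.
\end{equation}

\subsection{Duality and complementary slackness}

A {\bf dual pair} consists of a vector $\nu\in\mathbb R^V$ and a symmetric, entrywise nonnegative matrix $\Gamma$ that vanishes on the blocks $S_i\times S_i$. We associate to it
\[ \Lambda=\diag(\nu)-B-\Gamma . \]
Let $\mathcal K=\mathrm{span}\{\one_i-\one_j\}$, the column span of $\hat X$.

\begin{lemma}\label{lem:dual}
If some dual pair has $\Lambda\succeq0$ and $\ker\Lambda=\mathcal K$, then $\hat X$ is the unique optimum of Program~\ref{prog:unknown}. If $\hat X$ is an optimum, then some dual pair has $\Lambda\succeq0$ and $\ker\Lambda\supseteq\mathcal K$.
\end{lemma}
\begin{proof}
In the first case, every feasible $X$ satisfies
\[ \langle B,\hat X-X\rangle=\langle\Lambda,X\rangle+\langle\Gamma,X-\hat X\rangle\ge0 . \]
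Equality puts the columns of $X$ in $\mathcal K$. Then $X$ is constant on blocks, and its $r\times r$ matrix of block values has unit diagonal and zero row sums. The entrywise constraint forces $X=\hat X$. The second claim is strong duality with complementary slackness, which applies because $X=I$ is strictly feasible.
\end{proof}

\subsection{Construction of dual certificate -- overview}

Both theorems rest on the following reduction. The set $N$ is needed only for Theorem~\ref{thm:sharp}.

\begin{proposition}\label{prop:cert}
There is $C_0=C_0(\alpha_0)$ with the following property. Suppose $r\le D^2$ and $D\ge\log s+C_0\sqrt D$. With probability $1-\negl$, for every $N\subseteq V$ with $|N|\le se^{-\sqrt D}$ there is a vector $\nu$ such that:
\begin{enumerate}
\item[(a)] $\nu_v\ge\min\{m_v,\lambda_v-6\delta w_v\}$ for all $v$, and $\nu_v\ge\min\{m_v,\mu_v-6\delta w_v\}$ for $v\in N$;
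\item[(b)] if $\diag(\nu)-W\succeq C_0D^{-1/2}\diag(w)$, then $\hat X$ is the unique optimum of Program~\ref{prog:unknown}.
\end{enumerate}
\end{proposition}

The proof occupies the next three subsections. We may assume that $D$, and hence $s$, is large. Since $\mu_1=\lambda_1$, we may assume $N\cap S_1=\emptyset$. Powers of $r$ and $D$ are absorbed by $\negl$. By \eqref{eq:tail}, we may also assume
\begin{equation}\label{eq:blocks}
|\one_i^\top W\one_j|\le\delta bs_is_j/2\qquad(i\ne j).
\end{equation}

Set $h=(1-3\delta)bs_1s_2$, and $\beta_u=\min_{j\ne i}(-B(u,j))$ for $u\in S_i$. Following \cite{pw}, we look for a vector $\gamma$ with
\begin{equation}\label{eq:gamma}
\gamma_u\le\beta_u\quad\forall u,\qquad \sum_{u\in S_i}\gamma_u=h\quad\forall i .
\end{equation}
For $u\in S_i$ and $j\ne i$ we then put
\[ \nu_u=B(u,i)+\gamma_u,\qquad R_{uj}=-B(u,j)-\gamma_u\ge0 . \]
If $\Gamma(u,j)=R_{uj}$ for all such $u,j$, then $\Lambda\one_j=\gamma$ for every $j$, and so $\mathcal K\subseteq\ker\Lambda$.

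\subsection{Choice of $\gamma_v$}

Call $S_1$ {\bf tiny} if $s_1<s/\sqrt D$. Degrees into a tiny community need not concentrate, so $\gamma$ has to follow them. Put $\gamma^0_u=-W(u,1)$ if $S_1$ is tiny and $u\notin S_1$. Put $\gamma_u^0=0$ in all other cases. Let
\[ f_i=a(s_i-1)+\frac h{s_i}-2\delta w_i,\qquad I_i=\Big[\frac h{s_i}-\delta bs_i^-,\ \frac h{s_i}+\delta bs_i^-\Big]\subseteq\big[-\delta bs_i^-,\ (1-2\delta)bs_i^-\big]. \]
For $u\in S_i$ and a level $y_i\in I_i$, to be chosen below, define
\[ \gamma_u=\min\Big\{\beta_u,\ \max\{\gamma_u^0+y_i,\ f_i-B(u,i)\}+bs_1\one_{u\in N}\Big\}. \]
Then $\nu_u\ge\min\{m_u,f_i+bs_1\one_{u\in N}\}$. This gives part (a), since $f_i\ge\lambda_i-6\delta w_i$.

Let $\xi_u=\gamma_u-\gamma_u^0-y_i$. We have $|\xi_u|\le e_u+e_u'+bs_1\one_{u\in N}$, where
\[ e_u=\max_{y\in I_i}(\gamma_u^0+y-\beta_u)_+,\qquad e'_u=\max_{y\in I_i}\big(\min\{\beta_u,f_i-B(u,i)\}-\gamma_u^0-y\big)_+ . \]
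These do not depend on $N$. We claim that
\begin{equation}\label{eq:e}
\EE(e_u+e_u')^d\le b^ds^{d-1}s_i^-\,\negl\qquad(d=1,2).
\end{equation}
In all cases,
\begin{equation}\label{eq:eprime}
e'_u\le(-W(u,i)-\gamma_u^0-\delta w_i)_+ .
\end{equation}

Suppose first that $S_1$ is not tiny, or that $i=1$. Then $s_i^-\ge s/\sqrt D$ and $e_u\le\sum_{j\ne i}(W(u,j)-2\delta bs_j)_+$. As $\alpha^{-1}\asymp bs/D\le bs_i^-$, the claim follows from \eqref{eq:tail}.

Suppose now that $S_1$ is tiny and $i\ge2$. Since $\beta_u\le-B(u,1)=\gamma_u^0+bs_1$, we have $e'_u\le2bs_1$. By \eqref{eq:eprime} and \eqref{eq:tail}, $e'_u\ne0$ has probability $\negl$. Next,
\[ e_u\le\sum_{j\ne1,i}(B(u,j)-B(u,1))_+ . \]
Choose $t\in[c,1-c]$ with $\psi(1-t)=\max\psi$. We have $D\le(s_1+s)\max\psi\le s\max\psi+C\sqrt D$. Hence, if $C_0$ is large,
\[ \EE\, e^{t\alpha(B(u,j)-B(u,1))}=e^{-s_j\psi(1-t)-s_1\psi(1+t)}\le e^{-D+C\sqrt D}\le s^{-1}e^{-\sqrt D}. \]
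So $\EE e_u^d\le\alpha^{-d}s^{-1}\negl\le b^ds^{d-1}\negl$. This proves \eqref{eq:e}.

By Markov's inequality and the bound on $|N|$, with probability $1-\negl$ we have, for all $i$, $N$ and $y_i\in I_i$,
\begin{equation}\label{eq:xi}
\sum_{u\in S_i}|\xi_u|\le bs_is_i^-\,\negl,\qquad \sum_{u\in S_i}\xi_u^2\le b^2ss_is_i^-\,\negl .
\end{equation}
By \eqref{eq:blocks} and \eqref{eq:xi}, the sum $\sum_{u\in S_i}\gamma_u$ is below $h$ when $y_i$ is the left end of $I_i$, and above $h$ when it is the right end. By continuity we can choose $y_i$ so that \eqref{eq:gamma} holds.

Since $b^2ss_is_i^-/w_i=bss_1\asymp h$, the second bound in \eqref{eq:xi} also gives
\begin{equation}\label{eq:xiz}
\sum_u|\xi_uz_u|\le\negl\cdot\sqrt h\,\|z\|_w\qquad\text{for all }z .
\end{equation}

\subsection{Choice of $\Gamma$}

Fix $i\ne j$. By \eqref{eq:gamma} and \eqref{eq:blocks}, the total
\[ T_{ij}=\sum_{u\in S_i}R_{uj}=-\one_i^\top B\one_j-h \]
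is symmetric in $i,j$ and at least $\delta bs_is_j$. Write
\[ R_{uj}=\bar R_{ij}-\zeta_{uj}-\xi_u,\qquad \bar R_{ij}=bs_j-y_i\in[2\delta bs_j,2bs_j],\qquad \zeta_{uj}=W(u,j)+\gamma_u^0 . \]
Call $u\in S_i$ {\bf regular} for $j$ if $|R_{uj}-\bar R_{ij}|\le\bar R_{ij}/3$. An irregular $u$ satisfies
\[ (R_{uj}-\bar R_{ij})^2\le4\xi_u^2+4\zeta_{uj}^2\,\one\{|\zeta_{uj}|\ge\delta bs_j/3\}. \]
If $j=1$ and $S_1$ is tiny, then $\zeta_{uj}=0$. Otherwise \eqref{eq:tail} applies to $\zeta_{uj}$ with $k=s_j$. So, by Markov's inequality and \eqref{eq:xi}, with probability $1-\negl$ we have for all $i\ne j$ and all $N$
\begin{equation}\label{eq:R}
\sum_{u\text{ irregular}}(R_{uj}-\bar R_{ij})^2\le bs_is_jw_j\,\negl,\qquad \sum_{u\in S_i}(R_{uj}-\bar R_{ij})^2\le bs_is_jw_j .
\end{equation}

For regular $u$, let $U_{uj}$ be $R_{uj}$ minus its average over the regular vertices of $S_i$. For irregular $u$, let $U_{uj}=0$. Then $\sum_{u\in S_i}U_{uj}=0$ and $|U_{uj}|\le R_{uj}$. Hence
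\[ \Gamma_{uv}=\frac{R_{uj}R_{vi}-U_{uj}U_{vi}}{T_{ij}}\qquad(u\in S_i,\ v\in S_j) \]
is symmetric and nonnegative, and $\Gamma(u,j)=R_{uj}$.

Let $Z$ be the space of vectors that sum to zero on each community. Take $z\in Z$, and let $z_i$ be its restriction to $S_i$. By \eqref{eq:R}, both $\sum_{u\in S_i}R_{uj}z_u$ and $\sum_{u\in S_i}U_{uj}z_u$ are at most $\sqrt{bs_is_jw_j}\,\|z_i\|$ in absolute value. After subtracting a constant, $R_{uj}-U_{uj}$ vanishes on regular vertices and is at most $2|R_{uj}-\bar R_{ij}|$ in absolute value on the others. So the two sums differ by at most $\negl\cdot\sqrt{bs_is_jw_j}\,\|z_i\|$. Therefore $|z_i^\top\Gamma z_j|\le\negl\cdot\|z_i\|_w\|z_j\|_w$, and
\begin{equation}\label{eq:Gamma}
|z^\top\Gamma z|\le\negl\cdot\|z\|_w^2\qquad(z\in Z).
\end{equation}

\subsection{PSD calculation for $\Lambda$}

Assume the hypothesis of part (b). Modulo $\mathcal K$, every vector has the form $x=z+t\one_1$ with $z\in Z$. By Lemma~\ref{lem:dual}, it suffices to show $x^\top\Lambda x>0$ for such $x\ne0$. Note that $\|x\|_w^2=\|z\|_w^2+t^2bss_1$ and $x^\top(\EE B)x\le at^2s_1^2$.

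If $S_1$ is not tiny, then $z^\top\Lambda\one_1=\gamma^\top z=\xi^\top z$. So
\[ x^\top\Lambda x=z^\top\Lambda z+2t\,\xi^\top z+t^2h\ \ge\ C_0D^{-1/2}\|z\|_w^2+t^2h-\negl\cdot\|x\|_w^2>0, \]
by \eqref{eq:xiz} and \eqref{eq:Gamma}.

If $S_1$ is tiny, then $\Gamma\one_1$ vanishes on $S_1$, and equals $-\xi$ plus a constant on each other community. So $|x^\top\Gamma x|\le\negl\cdot\|x\|_w^2$, by the same two bounds. Also $at^2s_1^2\le(a/b)D^{-1/2}\|x\|_w^2$. Taking $C_0\ge a/b+1$ gives
\[ x^\top\Lambda x\ge(D^{-1/2}-\negl)\|x\|_w^2>0 . \]
This proves Proposition~\ref{prop:cert}.

\subsection{Upper bound for the weighted noise}

We use the following result. For a random matrix $M$ and an integer $k\ge1$, let
\[ \sigma_k(M)=\Big(\sum_u\Big(\sum_v\EE M_{uv}^2\Big)^k\Big)^{1/2k},\qquad \sigma_k^*(M)=\Big(\sum_{u,v}\|M_{uv}\|_\infty^{2k}\Big)^{1/2k}. \]

\begin{theorem}[{\cite[Theorems 4.8 and 4.9]{lhy}}]\label{thm:lhy}
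Let $M$ be a rectangular matrix with independent centered entries, or a symmetric matrix with independent centered entries on and above the diagonal. Then, for a universal constant $C$,
\[ (\EE\|M\|^{2k})^{1/2k}\le\sigma_k(M)+\sigma_k(M^\top)+C\sqrt k\,\sigma_k^*(M). \]
\end{theorem}

\begin{lemma}\label{lem:noise}
Let $K\ge1$ and $\log(Krs)\le2D$. With probability at least $1-e^{-2D}$, every $x$ supported on $\{v:w_v\ge Kbs\}$ satisfies $|x^\top Wx|\le C_1\sqrt{r/(KD)}\,\|x\|_w^2$, where $C_1=C_1(\alpha_0)$.
\end{lemma}
\begin{proof}
On these vertices put $M_{uv}=W_{uv}/\sqrt{w_uw_v}$, and let $k=\lceil D\rceil$. Since $s_i\le w_i/b$, the variances in row $v$ sum to at most $C\sigma^2r/(bw_v)$, and $\sum_vw_v^{-k}\le Krs\,(Kbs)^{-k}$. So $\sigma_k(M)\le C\sqrt{r/(KD)}$ and $\sigma_k^*(M)\le C/(Kbs)\le C/(KD)$. Apply Theorem~\ref{thm:lhy} and Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
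Write $C_*$ for the constant in \eqref{eq:cond}. That condition gives $r\le D/C_*^2$ and $D-\log s\ge C_*\sqrt{rD}$. Choose $\delta=\delta(\alpha_0)$ with $\lambda_i\ge7\delta w_i$ for all $i$. Apply Proposition~\ref{prop:cert} with $N=\emptyset$, and Lemma~\ref{lem:noise} with $K=1$. For large $C_*$, it remains only to show that
\begin{equation}\label{eq:need}
m_v\ge(C_0+C_1)\sqrt{r/D}\;w_v\qquad\forall v .
\end{equation}

If $t$ maximizes $\phi_{12}$ and $i<j$, then Lemma~\ref{lem:psi} gives $\phi_{ij}(t)=\phi_{ji}(1-t)\ge D+cD(s_j/s-1)$. Now take any $i\ne j$ and put $x=\max(s_i,s)/s$, so that $s_i\le se^{x-1}$. By \eqref{eq:mgf}, the probability that $m_{vj}$ falls below the right side of \eqref{eq:need} for some $v\in S_i$ is at most
\[ Cs\exp\big((x-1)+Cx\sqrt{rD}-D-cD(x-1)\big). \]
For large $C_*$ this decreases in $x\ge1$, so it is at most $Ce^{-\sqrt{rD}}$. Sum over $i$ and $j$.
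\end{proof}

\section{Proof of the sharp threshold}\label{sec:sharp}

We now work in the logarithmic regime and write $\ell=\log s$. Here $\alpha\asymp1$ and $a\asymp b\asymp q$, and $D\asymp bs\asymp\ell$.

We choose a small constant $\delta$ and then a large constant $K$. A community is {\bf small} if $s_i\le Ks$, and {\bf large} otherwise. Let $V_0$ and $V_1$ be the unions of the small and of the large communities. Implied constants in expressions such as $O(\delta)$ and $O(\delta\ell)$ never depend on $\delta$ or $K$.

\subsection{High-probability bounds}

Call $v$ {\bf marked} if $|m_v-\mu_v|>\delta w_v$.

\begin{lemma}\label{lem:typ}
Suppose $r=O(\ell)$ and $K$ is large enough in terms of $\delta$. The following hold w.h.p.
\begin{enumerate}
\item[(a)] All marked vertices lie in $V_0$, and there are at most $s^{1-c}$ of them. Each vertex of $V_0$ has $O(1)$ marked neighbors.
\item[(b)] Given deterministic numbers $0\le g_i=O(1/w_i)$, every $v\in V_0$ has $\sum_{u\sim v}g_u=\sum_iqs_ig_i+o(\ell)$. In particular $\sum_{u\sim v}1/w_u=O(\ell)$, and $v$ has $O(\ell^2)$ neighbors in $V_0$.
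\end{enumerate}
\end{lemma}
\begin{proof}
For $v\in S_i$ we have $\EE m_{vj}=\mu_i-a+b(s_j-s_i^-)$. So if $v$ is marked, some $m_{vj}$ deviates from its mean by at least $\delta(w_v+bs_j)/3$. By \eqref{eq:bern}, this has probability at most $Cre^{-c\delta^2w_v}$. A bound of the same form holds conditionally on any bounded number of entries of $A$. A union bound excludes marked vertices from $V_1$. As $|V_0|=O(s\ell)$, Markov's inequality bounds their number in $V_0$.

Given the edges among $v,u_1,\dots,u_k$, the events that the $u_l$ are marked are independent. So some $v\in V_0$ has $k$ marked neighbors in $V_0$ with probability at most $|V_0|^{k+1}p^ks^{-ck}$. This is $o(1)$ for a large constant $k$.

The sum in (b) has mean $\sum_iqs_ig_i+O(1)$, variance $O(1)$ and summands $O(1/\ell)$. By Bernstein's inequality it deviates by $\ell^{3/4}$ with probability at most $2e^{-c\ell^{3/2}}$.
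\end{proof}

The next lemma is proved in Appendix~\ref{app:bulk}.

\begin{lemma}\label{lem:bulk}
Suppose $r=O(\ell)$, and let $g_v\asymp1/\ell$ be deterministic for $v\in V_0$. W.h.p., every $x$ supported on $V_0$ satisfies
\[ x^\top Wx\le\sum_v\Big(\frac1{g_v}+q\sum_{u\in V_0}g_u+2\delta\ell\Big)x_v^2 . \]
\end{lemma}

\subsection{Exact recovery above the threshold}

Suppose $\Theta\ge4\epsilon\ell$ for a fixed $\epsilon>0$. Since $F_\mu$ and $F_\lambda$ are increasing, there are positive $\kappa\le m_*-2\epsilon\ell$ and $\kappa'\le\mu_1-2\epsilon\ell$ with
\[ F_\mu(\kappa)\le\kappa-\epsilon\ell,\qquad F_\lambda(\kappa')\le\kappa'-\epsilon\ell . \]
By \eqref{eq:easy}, $r=O(\ell)$ and $D\ge(1+c)\ell$. So the hypotheses of Proposition~\ref{prop:cert} hold.

\subsubsection{Choice of weights}

We first show that, for a small constant $\eta>0$, w.h.p.
\begin{equation}\label{eq:minmargin}
m_v\ge\kappa+2\eta w_v\qquad\forall v .
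\end{equation}
By Lemma~\ref{lem:typ}(a), used with one fixed small value of $\delta$, this holds in all communities larger than some $K_0s$.

For the others, note that on $[0,1]$ we have $\phi_{1j}\ge\phi_{12}$, and $\phi_{ij}\ge\phi_{21}$ for $i\ge2$. For $\{i,j\}=\{1,2\}$, the function $\phi_{ij}(t)/t$ is $O(\ell)$-Lipschitz and $-(\log s_i)/t$ is nondecreasing. So there is $t\in[c,1]$ with $\phi_{ij}(t)-\log s_i\ge\alpha t(m_*-\epsilon\ell/2)$. By \eqref{eq:mgf}, each event $m_{vj}\le m_*-\epsilon\ell$ has probability at most $s_1^{-1}s^{-c}$ if $v\in S_1$, and at most $s^{-1-c}$ otherwise. A union bound gives \eqref{eq:minmargin}.

We have $\mu_i-\kappa\asymp\lambda_i-\kappa'\asymp w_i$. Decrease $\eta$ so that both differences are at least $2\eta w_i$, and so that
\[ g_i=\frac1{\mu_i-\kappa-\eta w_i},\qquad g_i'=\frac1{\lambda_i-\kappa'-\eta w_i} \]
satisfy $\sum_iqs_ig_i\le\kappa$ and $\sum_iqs_ig_i'\le\kappa'$. Only now do we choose $\delta$, small in terms of $\eta$, and then $K$. Put
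\[ \tau=\sum_{i\text{ large}}qs_ig_i' . \]
For large $K$ we have $g_i\ge(1-\delta)g'_i$ in every large community. Hence
\begin{equation}\label{eq:smallsum}
\sum_{i\text{ small}}qs_ig_i\le\kappa-\tau+O(\delta\ell),\qquad \sum_{i\text{ small}}qs_ig'_i\le\kappa'-\tau .
\end{equation}
Let $\tilde g_v=1/(\eta w_v)$ if $v$ is marked, and $\tilde g_v=g_v$ otherwise.

Let $d(v)$ be the distance from $v$ to the marked set in the graph induced on $V_0$. Put $\rho=\lceil\delta^{-1/2}\rceil$ and $N=\{v\in V_0:d(v)\le\rho\}$. By Lemma~\ref{lem:typ}, $|N|\le s^{1-c}$. Let $\nu$ be given by Proposition~\ref{prop:cert}. Part (a) of that proposition and \eqref{eq:minmargin} give
\begin{equation}\label{eq:room}
\begin{aligned}
1/\tilde g_v+\kappa&\le\nu_v-(\eta-6\delta)w_v&&\text{for }v\in N,\\
1/g'_v+\kappa'&\le\nu_v-(\eta-6\delta)w_v&&\text{for unmarked }v .
\end{aligned}
\end{equation}

\subsubsection{The large communities}

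For $v\in V_0$ and $u\in V_1$ put $M_{vu}=W_{vu}\sqrt{g_u'/(\tau+\delta w_v)}$. The variances in each row sum to at most $1$. Those in column $u$ sum to at most $Cr/(\delta w_u)$. The entries of that column are at most $C/\sqrt{\delta\ell w_u}$ in absolute value.

Take $k=\lceil\ell^{3/2}\rceil$ and bound $\sum_{u\in V_1}w_u^{-k}$ as in Lemma~\ref{lem:noise}. We get
\[ \sigma_k(M)\le1+o(1),\qquad\sigma_k(M^\top)\le C/\sqrt{\delta K},\qquad\sqrt k\,\sigma_k^*(M)=o(1), \]
with $C$ independent of $K$. By Theorem~\ref{thm:lhy}, for large $K$ we have $\|M\|^2\le1+\delta$ w.h.p. Lemma~\ref{lem:noise} controls the block $V_1\times V_1$. Together these give, for all $x$,
\begin{equation}\label{eq:large}
x^\top Wx\le x_{V_0}^\top Wx_{V_0}+\tau\|x_{V_0}\|^2+\sum_{u\in V_1}\frac{x_u^2}{g_u'}+O(\delta)\|x\|_w^2 .
\end{equation}

\subsubsection{The neighborhood of the marked vertices}

W.h.p.\ every set of $k\le s^{1-c}$ vertices of $V_0$ spans at most $(1+\delta)k$ edges. Indeed, the failure probability is at most $\sum_k(e|V_0|/k)^k(2kp)^{(1+\delta)k}=o(1)$.

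By the max-flow min-cut theorem, the edges inside $N$ then have a fractional orientation: numbers $o_{uv}\ge0$ with $o_{uv}+o_{vu}=A_{uv}$ and $\sum_vo_{uv}\le1+\delta$. As in the eigenvalue bound of Hayes \cite{hayes}, we multiply $2x_ux_v\le x_u^2/\tilde g_u+\tilde g_ux_v^2$ by $o_{uv}$ and sum. For $x$ supported on $N$, Lemma~\ref{lem:typ} and \eqref{eq:smallsum} give
\begin{equation}\label{eq:local}
x^\top Ax\le\sum_v\Big(\frac{1+\delta}{\tilde g_v}+\sum_{u\in V_0,\,u\sim v}\tilde g_u\Big)x_v^2\le\sum_v\Big(\frac1{\tilde g_v}+\kappa-\tau\Big)x_v^2+O(\delta)\|x\|_w^2 .
\end{equation}

\subsubsection{Combining the bounds}

We use IMS localization \cite{cfks}. Let $x$ be supported on $V_0$. Put $\theta_v=\frac\pi2\min\{d(v)/\rho,1\}$, and set $x'_v=x_v\sin\theta_v$ and $x''_v=x_v\cos\theta_v$. Then $x'$ vanishes on marked vertices, $x''$ is supported on $N$, and
\[ x^\top Wx-x'^\top Wx'=\sum_{u,v}W_{uv}x_ux_v(1-\sin\theta_u\sin\theta_v). \]
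Only pairs meeting $N$ contribute. So replacing $W$ by $A$ on the right costs at most $2p\sqrt{|N||V_0|}\,\|x\|^2=o(1)\|x\|^2$.

The last factor equals $\cos\theta_u\cos\theta_v+1-\cos(\theta_u-\theta_v)$. For adjacent $u,v$, the term $1-\cos(\theta_u-\theta_v)$ is at most $2\delta$, and it vanishes unless $u,v\in N$. We bound its contribution by applying \eqref{eq:local} to $(|x_v|)_{v\in N}$, and obtain
\[ x^\top Wx\le x'^\top Wx'+x''^\top Ax''+O(\delta)\|x\|_w^2 . \]

Bound the first term by Lemma~\ref{lem:bulk}, with the weights $g'$, and the second by \eqref{eq:local}. Substituting in \eqref{eq:large}, we find that every $x\in\mathbb R^V$ satisfies
\[ x^\top Wx\le\sum_{v\in V_0}\Big[\Big(\frac1{g'_v}+\kappa'\Big)\sin^2\theta_v+\Big(\frac1{\tilde g_v}+\kappa\Big)\cos^2\theta_v\Big]x_v^2+\sum_{v\in V_1}\frac{x_v^2}{g'_v}+O(\delta)\|x\|_w^2 . \]
By \eqref{eq:room}, $\diag(\nu)-W\succeq(\eta-O(\delta))\diag(w)$. Proposition~\ref{prop:cert}(b) now proves Theorem~\ref{thm:sharp}(a). \qed

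\subsection{Failure below the threshold}

Suppose $\Theta\le-4\epsilon\ell$ for a fixed $\epsilon\in(0,1/4)$. We show that, on an event of high probability, optimality of $\hat X$ leads to a contradiction.

Take the dual pair from Lemma~\ref{lem:dual}. The vectors $\Lambda\one_j$ all coincide, so by symmetry the numbers $\one_i^\top\Lambda\one_j$ do too. Using also $\Lambda\succeq0$ and $\Gamma\ge0$, we get
\begin{gather}
0\le\nu_v\le m_v,\qquad \sum_{v\in S_i}\nu_v\le\one_i^\top B\one_i-\one_1^\top B\one_2,\label{eq:nec1}\\
x^\top Ax\le\sum_v\nu_vx_v^2+\omega\Big(\sum_vx_v\Big)^2\qquad\text{for all entrywise nonnegative }x.\label{eq:nec2}
\end{gather}
We use nothing else about $\nu$. We may assume that $r=O(\ell)$ and that one of two cases holds:
\begin{itemize}
\item \emph{Local case:} $F_\mu(\kappa)\ge\kappa+3\epsilon\ell$ for all $\kappa<m_*$.
\item \emph{Bulk case:} $F_\lambda(\kappa)\ge\kappa+3\epsilon\ell$ for all $\kappa<\mu_1$, and $bs_1\ge\epsilon\ell$.
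\end{itemize}
Indeed, \eqref{eq:nec1} and \eqref{eq:nec2} survive the deletion of the largest communities. If $r>C\ell$ for a large $C$, we keep the first $\lceil C\ell\rceil$, and \eqref{eq:easy} puts us in the local case. Otherwise the dichotomy follows from the definition of $\Theta$ and from $F_\mu(\kappa)\ge F_\lambda(\kappa-bs_1)$.

Let $\kappa_0<\dots<\kappa_\rho$ be the shortest progression of step $\epsilon\ell$ with $\kappa_0\le0$ that ends at $m_*-\epsilon\ell$ in the local case, or at $\mu_1-\epsilon\ell$ in the bulk case. Then $\rho=O(1)$, and $\mu_i-\kappa_k\asymp\lambda_i-\kappa_k\asymp w_i$. Choose $\delta$ small in terms of $\epsilon$, and $K$ so large that $\mu_1\le\delta w_u$ for all $u\in V_1$. Put $\nu'=\nu+\delta w$.

\subsubsection{A recursion on trees}

Fix $v\in V_0$. Consider the tree of non-backtracking walks from $v$, of length at most $\rho+1$, in which every vertex but possibly the last lies in $V_0$. Let $\tilde A$ be its adjacency matrix, and give each node the value of $\nu'$ at its endpoint. We claim that $\diag(\nu')-\tilde A\succ0$.

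Given $f\ne0$ on the tree, let $x_u$ be the Euclidean norm of $f$ over the walks ending at $u$. The tree edges lying over one edge of the graph form a matching. So $f^\top\tilde Af\le x^\top Ax$ by Cauchy--Schwarz. By Lemma~\ref{lem:typ}(b), the sum of $1/w_u$ over the support of $x$ is at most $\ell^{O(1)}$. Hence $\omega(\sum_ux_u)^2<\delta\|x\|_w^2$, and the claim follows from \eqref{eq:nec2}.

Gaussian elimination from the leaves therefore has positive pivots, on this tree and on its truncations. To describe them, put $P^k_u=P^k_{u\to v}=\nu'_u$ if $k=0$ or $u\in V_1$. For $u\in V_0$ put
\[ P^{k+1}_u=\nu'_u-\sum_{u'\sim u}\frac1{P^k_{u'\to u}},\qquad P^{k+1}_{u\to v}=P^{k+1}_u+\frac1{P^k_{v\to u}} . \]
We have shown that $P^k_{u\to v}>0$ and $P^{k+1}_v>0$ for all $v\in V_0$, $u\sim v$ and $k\le\rho$.

\subsubsection{The local case}

We claim that $P^k_{u\to v}\le\mu_u-\kappa_k+3\delta w_u$ for all unmarked $u$ and $k\le\rho$. This is clear if $k=0$ or $u\in V_1$, since $\nu'_u\le\mu_u+2\delta w_u$. Assume it for $k$. By Lemma~\ref{lem:typ}, every $v\in V_0$ satisfies
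\[ \sum_{u\sim v}\frac1{P^k_{u\to v}}\ge(1-O(\delta))F_\mu(\kappa_k)-o(\ell)\ge\kappa_k+2\epsilon\ell, \]
even if one term is omitted. This gives the claim for $k+1$. For $k=\rho$, positivity of $P_v^{\rho+1}$ gives $\nu'_v>m_*+\epsilon\ell$. By \eqref{eq:nec1},
\begin{equation}\label{eq:contra}
m_v\ge\max\{0,\ m_*+\epsilon\ell/2\}\qquad\forall v\in S_1\cup S_2 .
\end{equation}

Let $(i,j)$ attain the minimum in the definition of $m_*$, and write $\phi=\phi_{ij}$. The function $H(t)=\phi(t)-t\phi'(t)$ has $H(0)=0$ and $H'(t)\asymp t\ell$. Let $t_0$ be the largest $t\in[0,1]$ with $H(t)\le\log s_i$. The derivative of $(\phi(t)-\log s_i)/t$ is $(\log s_i-H(t))/t^2$. So either $\phi'(t_0)=\alpha m_*$, or $t_0=1$ and $\phi'(t_0)\le-c\ell$.

W.h.p.\ some $v\in S_i$ has $\alpha m_{vj}\le\phi'(t_0)+O(\delta\ell)$. If $t_0\le\delta$, this is Chebyshev's inequality for a single vertex. Otherwise $\log s_i\ge c\ell$, and it is Lemma~\ref{lem:rare} with $t=(1-\delta)t_0$. This contradicts \eqref{eq:contra}.

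\subsubsection{The bulk case}

Let bars denote averages over a community. By \eqref{eq:nec1} and Chebyshev's inequality, w.h.p.\ $\bar\nu_i'\le\lambda_i+2\delta w_i$ for all $i$. We claim that $\bar P^k_i\le\lambda_i-\kappa_k+3\delta w_i$ for $k\le\rho$. This is clear if $k=0$ or $S_i$ is large. Assume it for $k$.

Let $S_i$ be small and $j\ne i$. Here $qs_i\ge c\ell$. By the Chernoff and Markov inequalities, w.h.p., for all such $i,j$, all but a $\delta$ fraction of the vertices of $S_j$ have $(1\pm\delta)qs_i$ neighbors in $S_i$. Let $\mathcal E$ be the set of edges $(u,v)$ from these vertices to $S_i$. Then $|\mathcal E|\ge(1-\delta)^2qs_is_j$.

The recursion gives $\sum_{v\sim u}(P^k_{u\to v}-P^k_u)\le\nu'_u$, with nonnegative terms. Hence
\[ \sum_{(u,v)\in\mathcal E}P^k_{u\to v}\le(1+\delta)qs_is_j\bar P^k_j+s_j\bar\nu_j'\le(1+O(\delta))\,qs_is_j(\lambda_j-\kappa_k). \]
By Cauchy--Schwarz,
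\[ \frac1{s_i}\sum_{(u,v)\in\mathcal E}\frac1{P^k_{u\to v}}\ge(1-O(\delta))\frac{qs_j}{\lambda_j-\kappa_k}. \]
Sum over $j\ne i$. The missing term of $F_\lambda(\kappa_k)$ is $O(1)$, so
\[ \bar P^{k+1}_i\le\lambda_i+2\delta w_i-\kappa_k-2\epsilon\ell . \]
This gives the claim for $k+1$. For $k=\rho$ and $i=1$ it gives $\bar P_1^{\rho+1}\le2\delta w_1-\epsilon\ell<0$, which contradicts positivity of the pivots. Theorem~\ref{thm:sharp}(b) follows. \qed

\appendix

\section{Proof of Lemma~\ref{lem:rare}}\label{app:rare}

Write $\phi=\phi_{ij}$, and fix $U\subseteq S_i$ of size $\lceil s_i^{1-\epsilon/2}\rceil$. For $v\in U$ write $\alpha m_{vj}=Y_v+Y'_v$, where $Y'_v$ collects the pairs inside $U$. The $Y_v$ are independent of each other and of the family $(Y'_v)$. Each $Y'_v$ has mean and variance $O(D|U|/s)=o(1)$.

We have $\EE e^{-tY_v}=e^{-\phi(t)+o(1)}$. Under the law tilted by $e^{-tY_v}$, the variable $Y_v$ has mean $\phi'(t)+o(1)$ and variance $O(D)$. By Chebyshev's inequality under that law,
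\[ \Pr\Big[|Y_v-\phi'(t)|\le C\sqrt{\log s_i}\Big]\ge\tfrac12\exp\Big(-\phi(t)+t\phi'(t)-C\sqrt{\log s_i}\Big)\ge s_i^{-1+\epsilon-o(1)} . \]
So w.h.p.\ this event occurs for at least $s_i^{\epsilon/3}$ vertices of $U$. Condition on that set of vertices. By Markov's inequality, w.h.p.\ at least half of them have $Y_v'\le1$. \qed

\section{Proof of Lemma~\ref{lem:bulk}}\label{app:bulk}

We adapt the compression argument of \cite{bh,lhy} to include a diagonal. Let $Y$ be a symmetric $m\times m$ matrix with zero diagonal. Its entries above the diagonal are independent, equal to $2$ with probability $1/5$ and to $-1/2$ otherwise. They have mean $0$ and variance $1$, and all their higher moments are at least $1$.

We need one known fact. For deterministic $g_1,\dots,g_m>0$, with probability $1-o(1)$ as $m\to\infty$, uniformly in $g$,
\begin{equation}\label{eq:free}
\lambda_{\max}\big(Y-\diag(1/g)\big)\le\sum_vg_v+O(m^{1/3}\log m).
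\end{equation}
Indeed, by the sharp matrix concentration inequalities of \cite{bbh,brh}, the spectrum of $A_0+Y$ lies within $O(m^{1/3}\log m)$ of that of its free model, for any deterministic symmetric $A_0$. By Lehner's formula \cite{leh}, the top of the latter spectrum is at most $\lambda_{\max}(A_0+G^{-1}+\EE[YGY])$ for every $G\succ0$. Take $G=\diag(g)$ and $A_0=-G^{-1}$.

We turn to the lemma. Round each $1/g_v$ up to a multiple of $\delta\ell$, at a cost of $\delta\ell$ in the bound. This splits $V_0$ into $O(1)$ classes on which $g$ is constant. Let $n_l$ be the size of class $l$. By Theorem~\ref{thm:lhy} with $k=\lceil\ell\rceil$, the part of $W$ inside small communities has norm $O(\sqrt\ell)$ w.h.p. Let $W_0$ be the remaining part of $W$ on $V_0$. Its entries are centered, and their moments of order at least $2$ are at most $q$ in absolute value.

Now let $k=\lceil\ell^{3/2}\rceil$. For a large constant $C'$ put
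\[ M=C'\ell I-\diag(1/g)+W_0,\qquad M'=C'\ell I-\diag(1/g)+Y, \]
where in $M'$ class $l$ has $\lceil qn_l\rceil+2k$ indices. The dimension $m$ of $M'$ tends to infinity and is $O(\ell^2)$. Both diagonals are nonnegative.

Expand $\EE\tr M^{2k}$ and $\EE\tr M'^{2k}$ over closed walks, with loops allowed. Group the walks by their pattern of coincidences and by the classes of their vertices. A pattern that uses some non-loop edge exactly once contributes zero to both traces.

Consider any other pattern. Suppose it has $d$ distinct vertices, of classes $l_1,\dots,l_d$, and let $\Delta\ge0$ be the product of its loop weights. It has at least $d-1$ distinct non-loop edges. So it contributes at most $\Delta q^{d-1}\prod_jn_{l_j}$ to the first trace, and at least $\Delta\prod_j(qn_{l_j})$ to the second. Therefore
\[ \EE\|M\|^{2k}\le q^{-1}\,\EE\tr M'^{2k}\le(m/q)\,\EE\|M'\|^{2k}. \]

Since $\|Y\|=O(\ell)$ w.h.p., we have $M'\succeq0$ w.h.p.\ for large $C'$. By \eqref{eq:free}, the median of $\|M'\|$ is then at most
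\[ \Xi=C'\ell+q\sum_{v\in V_0}g_v+o(\ell). \]
Talagrand's inequality \cite{tal} gives subgaussian concentration about the median for convex Lipschitz functions of bounded independent variables. Hence $(\EE\|M'\|^{2k})^{1/2k}\le\Xi+O(\sqrt k)$. We have $\Xi=O(\ell)$, $\sqrt k=o(\ell)$ and $(m/q)^{1/2k}=1+o(1)$. By Markov's inequality, $\|M\|\le\Xi+o(\ell)$ w.h.p. Subtracting $C'\ell I$ proves the lemma. \qed

\end{document}
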